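# On the Computational Limits of Exact Value Decomposition and their Links to Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition is a standard way to scale cooperative reinforcement learning to many agents. We ask whether it permits efficient learning when it is exact, that is, when the optimal $Q$-function is a sum of small per-agent tables. Polynomially many samples suffice. However, for every fixed positive discount factor, polynomial time does not suffice unless NP = RP. With $n$ agents, three states and two actions per agent, and a constant discount factor close to one, the optimal running time is $2^{\Theta(n)}$ under the randomized Gap Exponential Time Hypothesis. Up to the constant in the exponent, this is the cost of ignoring the decomposition. Both lower bounds hold with known transitions and noiseless rewards. They come from information loss: an additive value function is compatible with arbitrary dynamics, including dynamics that hide it from every efficient learner.

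## 1 Introduction

A team of $n$ agents has exponentially many joint states and joint actions. Value decomposition (Sunehag et al., 2018) responds by learning one small table per agent and adding the tables to obtain the team's $Q$-function. The number of parameters is then linear in $n$, and each agent acts greedily on its own table.

The usual objection is that a sum may approximate the true $Q$-function poorly, and much later work enlarges the function class (Rashid et al., 2018). We study the case where there is no approximation error at all.

**Definition 1.1 (Separable problem).** A cooperative problem is *separable* if there are functions $Q_1,\dots,Q_n$ such that $Q^*(s,a)=\sum_{i=1}^n Q_i(s_i,a_i)$ for every joint state $s$ and joint action $a$.

**Is an exact decomposition enough?** Dou et al. (2022) ask how efficiently games that admit a value decomposition can be solved. They expect convergence whenever the additive decomposition is valid, and prove it when the reward and the transition kernel are themselves sums of per-agent terms. Other guarantees also use assumptions beyond Definition 1.1. To our knowledge, it has remained open whether separability alone permits a polynomial-time learner.

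We show that such a learner exists if and only if NP = RP. For three states and two actions per agent, we also determine the order of the exponent in the running time. Table 1 summarizes the results.

**Information loss as a computational obstacle.** Our starting point is an observation of Cheikhi and Russo (2024). Independent components give rise to separable value functions, but so does any transition kernel, provided the reward is chosen as a Bellman residual. They use this loss of information to explain the statistical inefficiency of least-squares temporal difference learning in policy evaluation. We use it as a design principle for control.

> *Because a separable $Q$-function does not constrain the dynamics, one can look for dynamics under which its Bellman residual, and hence the reward, is zero at every state-action pair that an efficient algorithm can find.*

The difficulty is that these dynamics must be computable without knowing the $Q$-function. We obtain them by linear programming. By duality, their existence reduces to an inequality on a subspace, which we prove for two families of subspaces built from Boolean formulas.

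| Problem class | $Q^*$ separable | Samples | Time |
|---|---|---|---|
| Independent agents, additive rewards | ✓ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Separable, $\gamma=0$ | ✓ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| Separable, any fixed $\gamma>0$ | ✓ | $\mathrm{poly}(n)$ (Thm. 4.1) | NP-hard (Thm. 5.1) |
| Separable, 3 states, 2 actions, fixed $\gamma\ge\gamma_0$ | ✓ | $\mathrm{poly}(n)$ (Thm. 4.1) | $2^{\Theta(n)}$ under Gap-ETH (Thm. 5.2) |
| Unrestricted | ✗ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

*Table 1: Cost of constant accuracy with a generative model and local spaces of constant size. Rows without a theorem number are standard.*

Our instances are worst-case constructions. They do not predict that value decomposition fails in a given application. They show that a proof of its efficiency must use more than the accuracy of the decomposition.

## 2 Related work

Wang et al. (2021) show that fitted $Q$-iteration with additive functions can diverge, and give local guarantees for on-policy data. Dou et al. (2022) study the model class described above, as well as a projected iteration outside it. Mu et al. (2026) prove convergence when $Q^*$ is separable and the projection onto separable functions is non-expansive in the sup norm. These works analyze particular iterations. Our lower bounds apply to all algorithms.

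Other results place structure on the dynamics. Deng et al. (2022) obtain polynomial time from a factored value function together with local transition marginals. Chen and Peng (2025) characterize the kernels for which a policy's value decomposes under every choice of local rewards. Definition 1.1 concerns a single reward function and implies neither condition. Allender et al. (2002) exhibit factored dynamics whose optimal values have no succinct representation. In our instances the representation is succinct and its form is known.

The closest lower bounds concern optimal values that are linear in $d$ given features. That setting is statistically tractable (Du et al., 2021), and Theorem 4.1 is an adaptation of this result. Kane et al. (2022) prove it computationally hard. Kane et al. (2023) raise the bound to $\exp(\tilde\Omega(\min\{d,H\}^{1/4}))$ at horizon $H$, and to $\exp(\tilde\Omega(\sqrt H))$ when $d$ is quasi-polynomial in $H$. Their reductions choose features that depend on the entire state and action, so they do not address Definition 1.1. Here the features are fixed indicators of local pairs, and additivity must hold for every combination of local states and actions. Their instances need reward noise and a growing horizon, while our discounted instances need neither. On the other hand, they have deterministic transitions and a constant number of actions in total, which we do not. We borrow their device of simulating the learner with zero rewards.

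Several ingredients come from complexity and coding theory. The graph of conflicting local assignments is due to Feige et al. (1996). Encoding assignments as block-sparse vectors in a subspace appears in Briët et al. (2015), and amplification by tensoring is standard for such problems (Bhattiprolu et al., 2024). Step 2 of Appendix C adapts an expansion argument from linear programming decoding and sparse recovery (Feldman et al., 2007; Berinde et al., 2008).

## 3 Problem formulation

Agent $i$ has a local state space $\mathcal S_i$ of size at most $S$ and an action space $\mathcal A_i$ of size at most $A$. A *cooperative problem* is a Markov decision process with states $\prod_i\mathcal S_i$ and actions $\prod_i\mathcal A_i$. It has an arbitrary kernel $P$, one team reward in $[0,1]$ with mean $r(s,a)$, a rational discount factor $\gamma\in(0,1)$, and an initial state $s^\circ$. The normalized return of a policy is
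$$J(\pi)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r(s^{(t)},a^{(t)})\ \Big|\ s^{(0)}=s^\circ\Big]\in[0,1],$$
and $J^*=\max_\pi J(\pi)$.

An online learner runs episodes from $s^\circ$. A learner with a *generative model* can sample a reward and a next state at any joint pair $(s,a)$. A learner runs in time $T$ if it halts within $T$ steps and its output policy takes at most $T$ steps per decision. The policy need not be decentralized.

**Definition 3.1 (Weak learner).** A weak learner for $(S,A,\gamma)$ uses a generative model. On every separable problem with these parameters and with $J^*=1$, it returns a policy with $J(\pi)\ge1/2$ with probability at least $2/3$.

We reduce from *Gap-3SAT*. The input is a formula $\varphi$ with $M$ clauses. Each clause has three distinct variables, and each variable occurs in between one and $\Delta_0$ clauses. The formula is *far* if no assignment satisfies more than $(1-\eta)M$ clauses. The task is to distinguish satisfiable formulas from far ones. Each of the following holds for suitable constants $\eta\in(0,1)$ and $\Delta_0$.

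1. Gap-3SAT is NP-hard (Arora et al., 1998).
2. Under the randomized Exponential Time Hypothesis (ETH), there is a constant $C$ such that no randomized algorithm solves it in time $2^{M/(\log M)^C}$ (Impagliazzo et al., 2001; Dinur, 2007; Ben-Sasson and Sudan, 2008).
3. Under randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), there is $\kappa>0$ such that no randomized algorithm solves it in time $2^{\kappa M}$.

Bounding the number of occurrences costs only a constant factor in size (Papadimitriou and Yannakakis, 1991). We assume throughout that $M$ is large, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 4 Cooperative problems with separable value functions

### 4.1 Separability is enough for statistical efficiency

We first confirm that the obstacle is not a shortage of data.

**Theorem 4.1.** There is an online learner that, on any separable problem, returns a policy with $J(\pi)\ge J^*-\varepsilon$ with probability at least $1-\delta$. It uses
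$$\tilde O\Big(\frac{(nSA)^2}{(1-\gamma)^2\varepsilon^2}\Big)$$
episodes of expected length $1/(1-\gamma)$. Its expected running time is $A^{nS}$ times a polynomial in $n,S,A,1/(1-\gamma),1/\varepsilon$ and $\log(1/\delta)$. If NP = RP, the factor $A^{nS}$ can be removed.

The proof is in Appendix A. Stopping this learner after a constant multiple of its expected running time gives a weak learner.

### 4.2 Separability does not constrain the dynamics

The next statement is the control version of Theorem 4.3 of Cheikhi and Russo (2024).

**Proposition 4.2.** Let $P$ be any kernel and $Q$ any function of the form $\sum_iQ_i(s_i,a_i)$. With mean rewards
$$r(s,a)=Q(s,a)-\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}\max_{a'}Q(s',a'),\tag{1}$$
the optimal $Q$-function is $Q$.

*Proof.* Equation (1) is the Bellman optimality equation, which has a unique solution. ∎

### 4.3 Dynamics that hide the value function

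In our problems, each agent holds a set of mutually exclusive claims about an unknown satisfying assignment. It acts by keeping one of them, and its contribution to the value is positive if that claim is true. The environment does not know which claims are true. It only knows linear relations among their truth values.

**Definition 4.3 (Claim system).** A claim system consists of a finite set $X$ of claims, a subspace $Y\subseteq\mathbb R^{\{0\}\cup X}$ given by a rational basis, nonempty sets $E_1,\dots,E_n\subseteq X$, and a rational offset $c>0$. A *state* is a tuple $s$ of nonempty subsets $s_i\subseteq E_i$. A *pattern* is a state $b$ in which every subset is a singleton. For $y\in Y$, let
$$F_y(s)=c\,y_0+\sum_{i=1}^n\sum_{e\in s_i}y_e .$$

- A *witness* is a nonnegative $y\in Y$ with $y_0=1$ and at most one nonzero coordinate in each $E_i$.
- The system is *$\gamma$-contracting* if $\max_bF_y(b)\le\gamma\max_sF_y(s)$ for every $y\in Y$, where $b$ ranges over patterns and $s$ over states.

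A claim system and a discount factor define dynamics as follows. The local states of agent $i$ are the nonempty subsets of $E_i$, and its actions are the elements of $E_i$. The agent keeps $a_i$ if $a_i\in s_i$, and otherwise keeps the first element of $s_i$. This produces a pattern $b(s,a)$. The initial state is $s^\circ=(E_1,\dots,E_n)$.

Call a pattern $b$ *ordinary* if there are distributions $p_1,\dots,p_n$ on the local state spaces such that
$$F_y(b)=\gamma\,\mathbb E_{s'\sim p_1\otimes\cdots\otimes p_n}F_y(s')\qquad\text{for all }y\in Y.\tag{2}$$
Otherwise call it a *goal*. Since $F_y$ is a sum over agents, (2) is linear in $(p_1,\dots,p_n)$, and it need only be checked on a basis of $Y$. It is therefore a linear feasibility problem, of polynomial size when the $|E_i|$ are bounded. Fix a deterministic polynomial-time solver.

If $b(s,a)$ is ordinary, the next state is drawn from the solver's solution of (2). If it is a goal, the next state is $b(s,a)$ itself. This kernel does not depend on any witness.

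**Theorem 4.4 (Dynamics can hide a separable value function).**

1. If the system has a witness, there are deterministic rewards in $[0,1]$ for which the problem is separable, $J^*=1$, and $r(s,a)=0$ whenever $b(s,a)$ is ordinary.
2. If the system is $\gamma$-contracting, there are no goals.

*Proof.* Let $y$ be a witness and $Z=F_y(s^\circ)\ge c>0$. Define
$$Q(s,a)=\frac{F_y(b(s,a))}{(1-\gamma)Z}.$$
This is a sum of functions of the pairs $(s_i,a_i)$. For a witness, $\max_{e\in s_i}y_e=\sum_{e\in s_i}y_e$. Hence
$$\max_aQ(s,a)=\frac{F_y(s)}{(1-\gamma)Z}.$$
Define the rewards by (1), so that $Q^*=Q$ and $J^*=1$. At an ordinary pattern the reward is zero by (2). At a goal $b$ it equals $F_y(b)/Z\in[0,1]$. This proves the first part.

For the second part, view both sides of (2) as linear functionals of $y$. As $p_1,\dots,p_n$ vary, the right side ranges over a compact convex set. If $b$ is a goal, the left side lies outside this set. Strict separation gives $y\in Y$ with $F_y(b)>\gamma\max_sF_y(s)$, so the system is not $\gamma$-contracting. ∎

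The loss of information is explicit here. If every pattern is treated as a goal, the agents evolve independently and the reward $F_y(b(s,a))/Z$ is additive. That problem is easy to learn, and it has exactly the same optimal $Q$-function.

### 4.4 From learning to satisfiability

**Proposition 4.5.** Fix $(S,A,\gamma)$. Suppose that from $\varphi$ one can construct, in polynomial time, a claim system with $n$ agents and local spaces of sizes at most $S$ and $A$. Suppose it has a witness when $\varphi$ is satisfiable and is $\gamma$-contracting when $\varphi$ is far. Then a weak learner with running time $T=T(n)$ yields an algorithm for Gap-3SAT with one-sided error and running time $T\cdot\mathrm{poly}(M,\log T)$. This holds even if the learner is given the claim system, and hence the kernel.

*Proof.* Run the learner for at most $T$ steps. Answer each query with reward zero and a sample from the kernel. Then run the returned policy from $s^\circ$ for $t_0$ decisions, where $\gamma^{t_0}\le1/4$, allowing $T$ steps for each. Accept as soon as either phase produces a pair whose pattern is a goal. Otherwise reject.

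If $\varphi$ is far, there are no goals and we never accept. If $\varphi$ is satisfiable, then up to the first goal the simulation has the same law as an interaction with the problem of Theorem 4.4. In that interaction, the output satisfies $J(\pi)\ge1/2$ with probability at least $2/3$. Moreover,
$$J(\pi)\le\mathbb P^\pi(\text{a goal occurs in the first }t_0\text{ decisions})+\gamma^{t_0}.$$
We therefore accept with probability at least $1/6$.

Using $O(\log(nT))$ fair bits for each local transition changes this probability by at most $1/100$. A constant number of repetitions completes the proof. ∎

One may instead give the learner a known additive reward and leave the kernel unknown. Add an agent whose state $f\in\{0,1\}$ starts at zero and is redrawn at each step as a Bernoulli variable with mean $r(s,a)$. Let the team reward be $f$. The optimal $Q$-function becomes $f+\gamma Q(s,a)$, which is separable, and all returns are multiplied by $\gamma$. The same reduction applies to learners that achieve half of the optimal return.

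## 5 Hard separable problems

We consider three settings:

1. An arbitrary fixed discount factor, with local spaces of constant size.
2. Three states and two actions per agent, with a fixed discount factor close to one.
3. A finite horizon, with the same small local spaces.

### 5.1 Any discount factor

When $\gamma=0$, the reward is itself separable, and the tables can be estimated by varying one agent at a time. Any positive weight on the future makes the problem hard.

**Theorem 5.1.** For every rational $\gamma\in(0,1)$, there are constants $S$ and $A$ such that a polynomial-time weak learner for $(S,A,\gamma)$ exists if and only if NP = RP.

*Proof.* Proposition B.4 constructs the claim system required by Proposition 4.5, with $n=M^k$ for a constant $k$. A polynomial-time weak learner would thus place an NP-hard problem in RP. The converse follows from Theorem 4.1. ∎

### 5.2 Three states and two actions

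**Theorem 5.2.** Under each hypothesis below, there is $\gamma_0<1$ such that, for every rational $\gamma\in[\gamma_0,1)$, no weak learner for $(3,2,\gamma)$ runs in the stated time.

1. If NP ≠ RP: time $\mathrm{poly}(n)$.
2. Under randomized ETH: time $2^{n/(\log n)^{C'}}$, for some constant $C'$.
3. Under randomized Gap-ETH: time $2^{\kappa' n}$, for some constant $\kappa'>0$.

*Proof.* Proposition C.2 constructs the required claim system with $n=\Theta(M)$ and $|E_i|=2$ for all $i$. Each agent then has three states and two actions. Apply Proposition 4.5 and the three facts in Section 3. ∎

For these parameters, the learner of Theorem 4.1 runs in time $8^n\,\mathrm{poly}(n)$. The third bound is therefore tight up to the constant in the exponent. Estimating the full joint model and running value iteration also takes time $2^{O(n)}$, without using separability.

### 5.3 Finite horizon

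Call an undiscounted problem of horizon $H$ separable if $Q_h^*$ is separable for every $h\le H$. We require the mean rewards along any trajectory to sum to at most one, and define weak learners as before.

**Theorem 5.3.** Let $S=3$ and $A=2$. There is a weak learner with running time $2^{O(\min\{n,\,H\log 2n\})}\mathrm{poly}(n,H)$. Under randomized Gap-ETH, there is $\kappa'>0$ such that none runs in time $2^{\kappa'\min\{n,H\}}\mathrm{poly}(n,H)$.

*Proof.* **Lower bound.** Use the kernel from Theorem 5.2 with a fixed $\gamma\ge\gamma_0$, and set $H=M$. If $\varphi$ is satisfiable, take $Q$ and $r$ from Theorem 4.4 and let $Q_h=(1-\gamma)\gamma^{h-1}Q$. Pay Bernoulli rewards with mean $(1-\gamma)\gamma^{h-1}r$ at steps $h<H$, and with mean $Q_H\le\gamma^{H-1}$ at step $H$. By (1), $Q_h^*=Q_h$. The optimal value is one, and the means along any trajectory sum to at most one.

Repeat the simulation of Proposition 4.5, running the output policy for all $H$ steps. We never accept a far formula. For a satisfiable formula, the learner sees a nonzero reward before the first goal with probability at most $T\gamma^{M-1}$. This is $o(1)$ when $\kappa'<\log_2(1/\gamma)$. A policy of value at least $1/2$ meets a goal with probability at least $1/2-\gamma^{M-1}$. We thus accept with probability bounded away from zero, contradicting Gap-ETH for small $\kappa'$.

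**Upper bound.** Tabular dynamic programming with estimated transitions takes time $2^{O(n)}\mathrm{poly}(H)$. For the other bound, write $x_i=(s_i,a_i)$, fix a joint pair $\bar x$, and define
$$(\Pi G)(x)=\sum_iG(x_i,\bar x_{-i})-(n-1)G(\bar x).$$
The linear map $\Pi$ returns a separable function, fixes separable functions, reads $O(n)$ values of $G$, and has sup-norm at most $2n$.

Going backward in time, let $\hat Q_h$ be $\Pi$ applied to sampled Bellman backups of $\max_a\hat Q_{h+1}$ clipped to $[0,1]$. If all backups have accuracy $\xi$, the sup-norm errors satisfy $e_h\le2n(e_{h+1}+\xi)$. Hence $e_h\le H(2n)^H\xi$, and the greedy policy loses at most $2\sum_he_h$. It suffices to take $\xi=1/(4H^2(2n)^H)$ and $O(\xi^{-2}\log(2nH))$ samples per backup. ∎

## 6 Conclusion

An exact value decomposition removes the exponential dependence on the number of agents from the sample complexity. Under Gap-ETH, it does not remove it from the running time. Each of our hard discounted problems shares its optimal $Q$-function with a problem of independent agents, so the hardness cannot be detected from that function. Since the lower bounds place no restriction on the learner, richer mixing architectures do not avoid them.

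Two quantitative questions remain. Our tight exponential bound needs a discount factor close to one, while our result for small discount factors uses larger local spaces and polynomially more agents. In the finite-horizon case, a factor $\log n$ separates the two exponents. More broadly, it would be useful to identify weak conditions on the coupling between agents that restore polynomial time.

## References

- E. Allender, S. Arora, M. Kearns, C. Moore, A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. *NeurIPS*, 2002.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
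- V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2024.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015.
- M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. *STOC*, 2002.
- D. Cheikhi, D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv, 2024.
- S. Chen, T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385, 2025.
- Z. Deng, S. Devic, B. Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. *AISTATS*, 2022.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
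- Z. Dou, J. G. Kuba, Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868, 2022.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *JACM*, 1996.
- J. Feldman, T. Malkin, R. Servedio, C. Stein, M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Trans. Inf. Theory*, 2007.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
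- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- N. Mu, Y. Luan, Y. Yang, Q.-S. Jia. Multi-agent reinforcement learning via agent-specific preference. arXiv:2608.08604, 2026.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- T. Rashid et al. QMIX: monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*, 2018.
- P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.
- J. Wang, Z. Ren, B. Han, J. Ye, C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

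## A Proof of Theorem 4.1

Let $\Lambda=1/(1-\gamma)$ and $d=\sum_i|\mathcal S_i||\mathcal A_i|\le nSA$. Define the local gaps
$$g_i^*(\sigma,\alpha)=\max_{\alpha'}Q_i(\sigma,\alpha')-Q_i(\sigma,\alpha).$$
They are nonnegative, and $\sum_ig_i^*(s_i,a_i)=V^*(s)-Q^*(s,a)\le\Lambda$.

Run a policy $\pi$, stop after each step with probability $1-\gamma$, and record the last triple $(s,a,R)$. We may assume $R\in\{0,1\}$ by randomized rounding. Then $\mathbb ER=J(\pi)$, and telescoping the Bellman equation gives
$$\mathbb E\Big[R+\sum_ig_i^*(s_i,a_i)\Big]=J^*.\tag{3}$$

**Algorithm.** Let $K$ be a perfect square chosen below. Set $\xi=\varepsilon/(8\sqrt K)$ and $m=\lceil2\Lambda^2\xi^{-2}\ln(4K/\delta)\rceil$. In round $k=1,\dots,K$:

1. Choose $w_k=(v_k,g_k)$ to maximize $v$ over $w=(v,g)\in[0,1]\times[0,\Lambda]^d$. The constraints are $\min_\alpha g_i(\sigma,\alpha)=0$ for all $i,\sigma$, and $|\hat J_l-\langle x_l,w\rangle|\le\xi$ for all $l<k$.
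2. Let $\pi_k$ play a zero of $g_k$ at each local state, and collect $m$ triples. Let $\hat J_k$ be their mean reward, let $\hat\mu_k\in\mathbb R^d$ list the empirical frequencies of the local pairs, and set $x_k=(1,-\hat\mu_k)$.
3. If $\hat J_k\ge v_k-\varepsilon/2$, return $\pi_k$.

**Correctness.** Put $w^*=(J^*,g^*)$. By (3) and Hoeffding's inequality, with probability at least $1-\delta$ every round satisfies
$$|\hat J_k-J(\pi_k)|\le\xi,\qquad|\hat J_k-\langle x_k,w^*\rangle|\le\xi.$$
On this event $w^*$ is always feasible, so $v_k\ge J^*$. A returned policy therefore has $J(\pi_k)\ge J^*-\varepsilon$.

**Termination.** Suppose round $k$ does not return. Since $\langle\hat\mu_k,g_k\rangle=0$,
$$\langle x_k,w_k-w^*\rangle\ge v_k-\hat J_k-\xi\ge\varepsilon/4.$$
Let $\lambda=\xi^2/((d+1)\Lambda^2)$ and $\Sigma_k=\lambda I+\sum_{l<k}x_lx_l^\top$. Both $w_k$ and $w^*$ are feasible, so
$$\|w_k-w^*\|_{\Sigma_k}^2\le\xi^2+4(k-1)\xi^2\le\varepsilon^2/16.$$
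Cauchy–Schwarz gives $x_k^\top\Sigma_k^{-1}x_k\ge1$, and hence $\det\Sigma_{k+1}\ge2\det\Sigma_k$. As $\|x_k\|_2^2\le n+1$, failure to return in $K$ rounds implies
$$2^K\le\big(1+64K^2(n+1)(d+1)\Lambda^2/\varepsilon^2\big)^{d+1}.$$
This is false for a suitable $K=O(d\log(2d\Lambda/\varepsilon))$. The number of episodes is at most $Km=\tilde O(d^2\Lambda^2/\varepsilon^2)$.

**Running time.** Once a zero action is fixed for each $(i,\sigma)$, Step 1 is a linear program. There are at most $A^{nS}$ such choices. Each program's optimum has polynomial bit length, so Step 1 can also be solved by binary search with an NP oracle. If NP = RP, this takes randomized polynomial time, and the additional failure probability is absorbed by halving $\delta$. ∎

## B Claim systems for an arbitrary discount factor

### B.1 Notation and preliminaries

Two partial assignments *clash* if they give different values to a common variable. The following lemma is also used in Appendix C.

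**Lemma B.1.** Let $\varphi$ be far. For each clause in a set $\mathcal C$, choose a partial assignment that satisfies it, possibly involving additional variables. Then $\mathcal C$ contains at least $(|\mathcal C|-(1-\eta)M)/2$ disjoint pairs of clauses whose chosen assignments clash.

*Proof.* Take a maximal collection of disjoint clashing pairs. The remaining assignments are pairwise compatible, so they have a common extension. Hence at most $(1-\eta)M$ clauses remain. ∎

Let $X_1$ be the set of pairs $(C,\alpha)$, where $\alpha$ is one of the seven satisfying assignments of clause $C$. Let $Y_1\subseteq\mathbb R^{X_1}$ consist of the vectors $u$ for which there are numbers $u_0$ and $u_j$ such that
$$\sum_\alpha u_{C,\alpha}=u_0,\qquad\sum_{\alpha:\,\alpha_j=1}u_{C,\alpha}=u_j$$
for every clause $C$ and every variable $j$ of $C$. Write $u_C$ for the block of $u$ indexed by $C$. A satisfying assignment $\theta$ gives the vector $u^\theta\in Y_1$ with $u^\theta_{C,\alpha}=\mathbf 1\{\theta|_C=\alpha\}$.

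### B.2 A norm gap and its amplification

**Lemma B.2.** Let $\rho=1-\eta/8$. If $\varphi$ is far, then $\sum_C\|u_C\|_2\le\rho\|u\|_1$ for all $u\in Y_1$.

*Proof.* Let $\alpha^C$ maximize $|u_{C,\alpha}|$. Set $t_C=\|u_C\|_1-\|u_C\|_\infty$ and $t=\sum_Ct_C$. The entries of $u_C$ sum to $u_0$, so $\|u_C\|_1\le|u_0|+2t_C$.

Suppose $\alpha^C_j=1$ and $\alpha^{C'}_j=0$. The defining equations give $|u_0-u_j|\le t_C$ and $|u_j|\le t_{C'}$. Thus $|u_0|\le t_C+t_{C'}$. Lemma B.1 provides at least $\eta M/2$ disjoint pairs of this kind, so $M|u_0|\le2t/\eta$. It follows that
$$\|u\|_1\le 2t/\eta+2t\le4t/\eta.$$
Finally, $\|u_C\|_2\le\sqrt{\|u_C\|_1\|u_C\|_\infty}\le\|u_C\|_1-t_C/2$. Summing over $C$ proves the claim. ∎

A tensor $y\in Y_1^{\otimes k}$ has one block $y_i$, with $7^k$ entries, for each tuple $i=(C_1,\dots,C_k)$ of clauses.

**Lemma B.3.** If $\varphi$ is far, then $\sum_i\|y_i\|_\infty\le\rho^k\sum_i\|y_i\|_1$ for all $y\in Y_1^{\otimes k}$.

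*Proof.* Let $g^1,\dots,g^k\in\mathbb R^{X_1}$ have independent centered Gaussian entries, each with mean absolute value one. Define $T_l:\mathbb R^{X_1}\to\mathbb R^M$ by $(T_lu)_C=\sum_\alpha g^l_{C,\alpha}u_{C,\alpha}$. For $u\in Y_1$, Lemma B.2 gives
$$\mathbb E\|T_lu\|_1=\sum_C\|u_C\|_2\le\rho\|u\|_1.$$

Let $y^{(0)}=y$, and obtain $y^{(l)}$ by applying $T_l$ along the $l$-th mode of $y^{(l-1)}$. Every fiber of $y^{(l-1)}$ along that mode lies in $Y_1$ and is independent of $g^l$. Summing over fibers gives $\mathbb E\|y^{(l)}\|_1\le\rho\,\mathbb E\|y^{(l-1)}\|_1$. Hence $\mathbb E\|y^{(k)}\|_1\le\rho^k\|y\|_1$.

On the other hand,
$$y^{(k)}_i=\sum_{\alpha^1,\dots,\alpha^k}y_{i,(\alpha^1,\dots,\alpha^k)}\prod_{l=1}^kg^l_{C_l,\alpha^l}.$$
Choose a monomial whose coefficient has the largest absolute value, and condition on its $k$ Gaussian variables. Every other monomial has conditional mean zero. Jensen's inequality gives $\mathbb E|y_i^{(k)}|\ge\|y_i\|_\infty$. Summing over $i$ completes the proof. ∎

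### B.3 The claim system

**Proposition B.4.** Fix a rational $\gamma\in(0,1)$ and an integer $k$ with $\rho^k\le\gamma/2$. From $\varphi$ one can construct in polynomial time a claim system with $n=M^k$ and $|E_i|=7^k+1$. It has a witness if $\varphi$ is satisfiable and is $\gamma$-contracting if $\varphi$ is far.

*Proof.* All blocks of a tensor in $Y_1^{\otimes k}$ have the same sum, because this holds for pure tensors. Let $X=X_1^k\cup\{\bot\}$. Let $Y$ be $Y_1^{\otimes k}$ with two coordinates appended: the common block sum $y_0$, and $y_\bot=0$. A basis is obtained from Kronecker products of a basis of $Y_1$. Let $E_i$ consist of the indices of block $i$ together with $\bot$, and set
$$c=\frac{\gamma n}{2(1-\gamma)},\qquad\text{so that}\qquad\gamma(c+n/2)=c.$$

If $\theta$ satisfies $\varphi$, then $(u^\theta)^{\otimes k}$ gives a witness. Suppose instead that $\varphi$ is far, and let $y\in Y$. A best nonempty subset of $E_i$ consists of $\bot$ and the positive entries. Its sum is $(\|y_i\|_1+y_0)/2$. By Lemma B.3,
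$$\gamma\max_sF_y(s)=c\,y_0+\frac\gamma2\sum_i\|y_i\|_1\ \ge\ c\,y_0+\sum_i\|y_i\|_\infty\ \ge\ \max_bF_y(b).\qquad∎$$

## C Claim systems of linear size

Each agent now holds a pair of clashing claims. We must show that a vector in $Y$ cannot be large unless it puts positive weight on both claims of many pairs, or has $y_0$ negative enough for the offset to compensate. The main concern is a vector concentrated on a small part of the formula. An error-correcting code rules this out.

### C.1 Notation and preliminaries

Let $D$ be the least power of four with $D\ge6M$, so that $D<24M$. We use two graphs, both constructible in time $\mathrm{poly}(D)$.

**(G1)** There are constants $\Delta$ and $\beta>0$ and a bipartite graph with left side $[D]$, left degree $\Delta$, and at most $D/4$ right vertices, in which every $B\subseteq[D]$ with $|B|\le\beta D$ has at least $\frac34\Delta|B|$ neighbors (Capalbo et al., 2002).

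Split each right vertex of degree $m$ into $\lceil m/(4\Delta)\rceil$ vertices of degree at most $4\Delta$. This preserves expansion and leaves at most $D/2$ right vertices. Call their neighborhoods *checks*.

**(G2)** For every constant $\lambda>0$, there are a constant $\Delta'$ and a $\Delta'$-regular multigraph on $[D]$ in which any sets $L,B$ with no edge between them satisfy $|L||B|\le\lambda^2D^2$. This follows from powers of the Margulis–Gabber–Galil graph and the expander mixing lemma (Hoory et al., 2006).

Take $\lambda^2=\beta\eta/96$. Identify the clauses with $M$ distinct vertices of this graph, and let $\Gamma(C)\subseteq[D]$ be the neighborhood of clause $C$.

The strings in $\mathbb F_2^D$ with even parity on every check form a linear code of dimension at least $D/2\ge3M$. The formula has at most $3M$ variables. By Gaussian elimination, we can identify them with distinct coordinates in $[D]$ so that every assignment extends to a codeword.

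### C.2 The claim system

A *window* is a set of coordinates together with a list of allowed assignments. There are two kinds.

- Each check is a window. Its allowed assignments are those of even parity.
- Each clause $C$ gives a window consisting of its variables and $\Gamma(C)$. Its allowed assignments are those that satisfy $C$.

There are at most $D$ windows. Each has at most $\omega=\max(4\Delta,\Delta'+3)$ coordinates. Each coordinate lies in at most $\tau=\Delta+\Delta'+\Delta_0$ windows.

A claim is a pair $(W,\alpha)$ with $\alpha$ allowed in window $W$. Let $Y$ consist of the vectors $(y_0,(y_{W,\alpha}))$ for which there are numbers $z_1,\dots,z_D$ such that
$$\sum_\alpha y_{W,\alpha}=y_0,\qquad\sum_{\alpha:\,\alpha_j=1}y_{W,\alpha}=z_j\tag{4}$$
for every window $W$ and every $j\in W$.

The sets $E_i$ are all unordered pairs of clashing claims, including pairs within one window. Each claim belongs to at most $\omega\tau2^\omega$ pairs, and each clause window contains a pair. Thus $n=\Theta(M)$. Set
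$$K_0=10\,\omega^2\tau^22^\omega,\qquad c=K_0D.$$

For $y\in Y$, define
$$G(y)=\sum_{\{e,f\}}\max(y_e,y_f),\qquad\Phi(y)=\sum_{\{e,f\}}\min(y_e^+,y_f^+),$$
where both sums range over the clashing pairs. The identity $\max(p,q,p+q)=\max(p,q)+\min(p^+,q^+)$ gives
$$\max_bF_y(b)=c\,y_0+G(y),\qquad\max_sF_y(s)=c\,y_0+G(y)+\Phi(y).\tag{5}$$

### C.3 The contraction inequality

**Lemma C.1.** Let $K_1=K_0(1+384/\eta)$. If $\varphi$ is far, then $c\,y_0+G(y)\le K_1\Phi(y)$ for all $y\in Y$.

*Proof.* Fix $y$ and numbers $z_j$ satisfying (4). Write $\Phi=\Phi(y)$ and $\Psi=\Phi+D|y_0|$. In each window choose $\alpha^W$ maximizing $y_{W,\alpha}$, and define
$$m_W=y_{W,\alpha^W}^+,\qquad\Phi_W=\sum_{\alpha\ne\alpha^W}y_{W,\alpha}^+,\qquad P_W=m_W+\Phi_W,\qquad \psi_W=\Phi_W+|y_0|.$$
Here $P_W$ is the total positive weight in the window. Every other claim of $W$ clashes with $(W,\alpha^W)$ and has no larger weight. Hence
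$$\sum_W\Phi_W\le\Phi,\qquad\sum_W\psi_W\le\Psi.$$

**Step 1: most coordinates are small.** Let $\ell=\lfloor\eta M/3\rfloor$. For large $M$ we have $\ell\ge\eta M/4\ge\eta D/96$. Let $L$ be a set of $\ell$ clauses with the smallest values of $m_C$.

Apply Lemma B.1 to the other clauses, with the assignments $\alpha^C$. It gives at least $(\eta M-\ell)/2\ge\ell$ disjoint clashing pairs. Each contributes at least $\max_{C\in L}m_C$ to $\Phi$. Thus $\sum_{C\in L}m_C\le\Phi$, and so $\sum_{C\in L}P_C\le2\Phi$. Since $y_0^+\le P_C$ for every $C$,
$$D\,y_0^+\le\frac{2D\Phi}{\ell}\le\frac{192\,\Phi}{\eta}.\tag{6}$$

The total negative weight in the window of $C$ is $P_C-y_0$. By (4), $|z_j|\le P_C+|y_0|$ for every $j\in\Gamma(C)$. Let $B=[D]\setminus\bigcup_{C\in L}\Gamma(C)$. Property (G2) gives $|B|\le\lambda^2D^2/\ell\le\beta D$, and
$$\sum_{j\notin B}|z_j|\le\Delta'\sum_{C\in L}(P_C+|y_0|)\le2\omega\Psi.\tag{7}$$

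**Step 2: the remaining coordinates are small.** For $j\in W$, let
$$\nu_{W,j}=\sum_{\alpha:\,\alpha_j\ne\alpha^W_j}y_{W,\alpha}^-.$$
The sum of $y_{W,\alpha}$ over the same assignments equals either $z_j$ or $y_0-z_j$. It also differs from $-\nu_{W,j}$ by at most $\Phi_W$. Therefore
$$\big|\,|z_j|-\nu_{W,j}\big|\le\psi_W.\tag{8}$$

Let $W$ be a check. Two strings of even parity cannot differ in exactly one position, so $\nu_{W,j}\le\sum_{j'\in W\setminus\{j\}}\nu_{W,j'}$. Together with (8), this gives
$$2|z_j|\le\sum_{j'\in W}|z_{j'}|+\omega\psi_W\qquad\text{for all }j\in W.$$
For each check meeting $B$, apply this to a $j\in W\cap B$ with the largest $|z_j|$, and sum. Each coordinate lies in at most $\Delta$ checks, so
$$2\sum_{\text{checks }W}\ \max_{j\in W\cap B}|z_j|\le\Delta\sum_{j=1}^D|z_j|+\omega\Psi,$$
where a maximum over the empty set is zero.

For $t\ge0$, let $B_t=\{j\in B:|z_j|>t\}$. Since $|B_t|\le\beta D$, property (G1) gives
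$$\sum_{\text{checks }W}\ \max_{j\in W\cap B}|z_j|=\int_0^\infty\#\{\text{checks meeting }B_t\}\,dt\ \ge\ \frac{3\Delta}{4}\sum_{j\in B}|z_j|.$$
The last two displays imply $\sum_{j\in B}|z_j|\le2\sum_{j\notin B}|z_j|+2\omega\Psi$. Using (7),
$$\sum_{j=1}^D|z_j|\le8\omega\Psi.\tag{9}$$

**Step 3: from coordinates to claims.** Every $\alpha\ne\alpha^W$ differs from $\alpha^W$ in some coordinate. By (4),
$$m_W\le|y_0|+\sum_{\alpha\ne\alpha^W}y_{W,\alpha}^-\le|y_0|+\sum_{j\in W}\nu_{W,j}.$$
Inequality (8) then gives $P_W\le\sum_{j\in W}|z_j|+(\omega+1)\psi_W$. Summing over windows and using (9),
$$\sum_WP_W\le8\omega\tau\Psi+(\omega+1)\Psi\le10\,\omega\tau\Psi.$$
Now $\max(y_e,y_f)\le y_e^++y_f^+$, and each claim lies in at most $\omega\tau2^\omega$ pairs. Hence $G(y)\le K_0\Psi$. Finally, by (6),
$$c\,y_0+G(y)\le K_0\Phi+K_0D(y_0+|y_0|)=K_0\Phi+2K_0D\,y_0^+\le K_1\Phi.\qquad∎$$

**Proposition C.2.** Let $\gamma_0=K_1/(K_1+1)$. The claim system above is constructible in polynomial time, with $n=\Theta(M)$ and $|E_i|=2$. It has a witness if $\varphi$ is satisfiable. If $\varphi$ is far, it is $\gamma$-contracting for every $\gamma\in[\gamma_0,1)$.

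*Proof.* A basis of $Y$ is computed from (4) by Gaussian elimination. If $\varphi$ is satisfiable, extend a satisfying assignment to a codeword $z$. Set $y_0=1$ and $y_{W,\alpha}=\mathbf 1\{z|_W=\alpha\}$. The restriction of $z$ to each window is allowed, so (4) holds. Two clashing claims cannot both agree with $z$, so $y$ is a witness.

If $\varphi$ is far and $\gamma\ge\gamma_0$, Lemma C.1 gives
$$(1-\gamma)\big(c\,y_0+G(y)\big)\le(1-\gamma)K_1\Phi(y)\le\gamma\,\Phi(y)$$
for every $y\in Y$. By (5), this is the inequality $\max_bF_y(b)\le\gamma\max_sF_y(s)$. ∎
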